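# Lipschitz State Feedback for Planar Reach-Avoid-Stay Specifications Can Require Arbitrarily High or Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse control Lyapunov-barrier theorem of Meng, Li, Fitzsimmons and Liu assumes that a reach-avoid-stay specification is met by a Lipschitz static feedback. Their argument also applies to a dynamic feedback with finitely many bounded states. We ask how many controller states may be needed when the whole plant state is measured. For every $k\ge3$, we construct a smooth control-affine plant in the plane, with one bounded input and a bounded additive disturbance, and a specification for which the least order of a locally Lipschitz controller is exactly $k$. A smooth control Lyapunov-barrier function then needs exactly $k$ additional variables. For another such plant, a locally Lipschitz controller with states in a Banach space meets the specification, but no finite-dimensional one is even safe, however small the positive disturbance bound. That problem has no smooth control Lyapunov-barrier function in any finite number of variables. Both statements on controller order persist for polynomial plants over a range of disturbance bounds. The obstruction is topological: in the smooth examples, a hysteresis switch with one bit of memory suffices.

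## 1 Introduction

Converse theorems tell us when a search for a certificate can succeed. For systems without inputs, robust safety implies the existence of a smooth barrier function under mild assumptions [11, 12, 19]. Meng, Li, Fitzsimmons and Liu [14] obtained a single smooth Lyapunov-barrier function for robust reach-avoid-stay specifications, at the cost of an arbitrarily small reduction of the disturbance bound. They extended this result to control systems under the hypothesis that some Lipschitz static feedback meets the specification. Later converse results for safe stabilization [15, 16, 18] also construct certificates on the state space of the plant.

Some hypothesis of this kind is necessary. Continuous strategies are weaker than discontinuous ones in differential games [2], and there are topological obstructions to continuous feedback for stabilization [5, 6] and for safety [8, 10]. A natural remedy is to give the controller states of its own. Coron and Praly [7] showed that adding an integrator can make a system stabilizable. The converse theorem of [14] applies to the enlarged closed loop, and it gives a certificate in the plant and controller variables together.

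This raises two questions. If some Lipschitz dynamic controller meets a specification, does one with finitely many states? If so, can the number of states be bounded in terms of the dimension of the plant? Positive answers would allow the hypothesis of [14] to be weakened considerably.

The results on controller memory that we know of mostly concern information absent from the current measurement. This may be an exosystem state [17], an unknown plant parameter [21, 25], or a part of the past to which the specification refers [4]. Here the model is known, the state is measured, and the target and unsafe sets are fixed. One might therefore expect little memory to be needed.

We show that both answers are negative, already for planar plants with one input. Our contributions are as follows.

- For every $k\ge3$, we give a smooth planar problem whose least Lipschitz controller order is exactly $k$. This is also the least number of additional variables in a smooth control Lyapunov-barrier function (Theorem 6).
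- We give a smooth planar problem that is solved by a Lipschitz controller of infinite order and by none of finite order (Theorem 12). In both theorems the lower bound holds for every positive disturbance bound.
- We show that these controller orders persist under small changes of the plant, over a range of disturbance bounds, so they occur for polynomial plants. For scalar plants with an interval of initial states, static feedback suffices after any reduction of the disturbance bound.

To our knowledge, neither an unbounded hierarchy of orders nor a gap between finite and infinite order was known for safety under full state feedback. The results are worst-case statements about locally Lipschitz controllers. They do not give a method for computing the least order of a given plant.

Section 2 fixes the definitions. Sections 3 and 4 treat finite and infinite order, and Section 5 contains the complementary results. The technical proofs are in the appendices.

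We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for the closed unit ball. The functions $\operatorname{sat}$ and $\rho$ are the nearest-point projections of $\mathbb R$ onto $[-1,1]$ and $[0,1]$, respectively. The letter $\sigma$ denotes a sign $\pm1$, and smooth means $C^\infty$.

## 2 Preliminaries

Consider the plant
$$\dot x=f(x)+g(x)u+d,\qquad x\in\mathbb R^n,\quad u\in[-1,1],\tag{1}$$
where $f$ and $g$ are locally Lipschitz. A disturbance of *level* $\delta$ is a measurable signal with $|d(t)|\le\delta$. A specification $(W,U,\Omega)$ consists of a nonempty compact initial set $W$, a closed unsafe set $U$, and a compact target $\Omega$ disjoint from $U$.

### 2.1 Dynamic controllers and their certificates

**Definition 1 (Controller).** A controller is a system
$$u=\kappa(x,z),\qquad \dot z=\nu(x,z),\qquad z(0)=z_0,$$
where $z$ lies in a real Banach space $E$, and $\kappa:\mathbb R^n\times E\to[-1,1]$ and $\nu:\mathbb R^n\times E\to E$ are locally Lipschitz. Its *order* is $\dim E$.

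Order zero is static feedback, which is the case considered in [14].

**Definition 2 (Safety and enforcement).** A controller is *safe at level* $\delta$ if all closed-loop solutions from $W\times\{z_0\}$ with disturbances of level $\delta$ exist for all $t\ge0$ and satisfy $x(t)\notin U$. It *enforces* the specification at that level if, in addition, there is a $T$ such that all these solutions satisfy $x(t)\in\Omega$ for $t\ge T$.

**Definition 3 (Control Lyapunov-barrier function).** A control Lyapunov-barrier function (CLBF) of order $m<\infty$ and level $\delta\ge0$ is a smooth function $V:D\to\mathbb R_{\ge0}$, on an open set $D\subseteq\mathbb R^n\times\mathbb R^m$, such that:

1. $W\times\{z_0\}\subseteq D$ for some $z_0$, and $D\cap(U\times\mathbb R^m)=\emptyset$;
2. the sublevel sets of $V$ are compact, and $V^{-1}(0)\subseteq\Omega\times\mathbb R^m$;
3. at every point where $V>0$,
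$$\inf_{|u|\le1,\ v\in\mathbb R^m}\ \sup_{|d|\le\delta}\ \big[\nabla_xV\cdot(f+gu+d)+\nabla_zV\cdot v\big]<0.$$

The next two results connect controllers with certificates.

**Theorem 4 ([14, Theorem 18]).** *Let $F$ be a locally Lipschitz vector field on a Euclidean space. Suppose that $\dot x=F(x)+d$ satisfies $(W,U,\Omega)$ at level $\delta_0>0$, in the sense of Definition 2, and let $0\le\delta<\delta_0$. Then there are an open set $D\supseteq W$ disjoint from $U$ and a smooth $V:D\to\mathbb R_{\ge0}$ with compact sublevel sets such that $V^{-1}(0)\subseteq\Omega$ and $\nabla V\cdot(F+d)\le-V$ on $D$ for all $|d|\le\delta$.*

**Lemma 5.** *If a CLBF of order $m$ exists at some level $\delta\ge0$, then a controller of order $m$ is safe at some positive level.*

**Proof.** We use Artstein's argument [1]. Choose $\ell$ larger than the maximum of $V$ on $W\times\{z_0\}$. At each point of the compact set $\{V=\ell\}$, some pair $(u,v)$ makes the derivative of $V$ negative for $d=0$. This derivative is affine in $(u,v)$, so a partition of unity gives smooth $\kappa,\nu$ that make it negative on all of $\{V=\ell\}$. It remains negative for all sufficiently small $d$. The compact set $\{V\le\ell\}$ is then forward invariant. ∎

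### 2.2 Cohomology

We write $\bar H^r$ for Alexander–Spanier cohomology with coefficients in $\mathbb Z_2$. It is homotopy invariant, has exact sequences for pairs and triples, and satisfies $\bar H^0(X)\ne0$ for nonempty $X$ [23, Chapter 6]. We need two further facts.

- **Excision.** If $X_1,X_2$ are closed subsets of a metric space, then $\bar H^r(X_1\cup X_2,X_2)\cong\bar H^r(X_1,X_1\cap X_2)$ [23, Theorem 6.6.5].
- **Vanishing.** For every subset $X\subseteq\mathbb R^m$,
$$\bar H^r(X)=0\quad\text{for } r\ge\max\{m,1\}.\tag{2}$$
This holds for open sets, and $\bar H^r(X)$ is the direct limit of the cohomology of the open neighborhoods of $X$ [24].

## 3 Specifications That Require a Prescribed Order

**Theorem 6.** *For every integer $k\ge3$, there exist smooth $f,g$ on $\mathbb R^2$, a specification $(W,U,\Omega)$ with $W$ a segment, and $\delta>0$ such that the following hold.*

1. *A controller of order $k$ enforces the specification at level $\delta$, and there is a CLBF of order $k$ and level $\delta$.*
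2. *If $m<k$, then no controller of order $m$ is safe at any positive level, and there is no CLBF of order $m$, even at level zero.*

### 3.1 The plant

Write $x=(s,y)$ and set
$$h_\sigma=s+\sigma y,\qquad a_j=2j-\tfrac12,\qquad b_j=2j+\tfrac12 .$$
Choose smooth nonnegative functions on $\mathbb R$ that are positive exactly on the sets listed below.

| Function | Positive exactly on | Effect |
|---|---|---|
| $c(y)$ | $(-2,2)$ | cutoff |
| $\theta_1(s)$ | $(-\frac12,\frac12)$ | decreases $s$ |
| $\theta_2(s)$ | $\bigcup_{j=1}^{k-1}(b_j,a_{j+1})$ | increases $s$ |
| $\theta_3(s)$ | $(0,2)\cup\bigcup_{j=2}^k(2j-1,2j)$ | repels from $y=0$ |
| $\theta_4(s)$ | $\bigcup_{j=1}^k(2j,2j+1)$ | attracts to $y=0$ |
| $\theta_5(s)$ | $(b_k,2k+4)$ | attracts to $y=0$, without cutoff |
| $\theta_6(s)$ | $\bigcup_{j=1}^k(a_j,b_j)$ | lets the input act |

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $[-2,2]$ and $\zeta(y)=\pm1$ for $\pm y\ge\frac52$. Let $\xi$ be smooth and nondecreasing, equal to $-1$ for $s\le-5$, to $0$ on $[-4,2k+4]$, and to $1$ for $s\ge2k+5$. The plant is
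$$
\begin{aligned}
\dot s&=c(y)\big[\theta_2(s)y^2-\theta_1(s)\big]-\xi(s)+d_1,\\
\dot y&=c(y)\big[(\theta_3(s)-\theta_4(s))y+\theta_6(s)u\big]-\theta_5(s)y-\zeta(y)+d_2 .
\end{aligned}\tag{3}
$$
Let $\Delta=\{0<h_+<2,\ 0<h_-<2\}$, an open square centered at $(1,0)$. The specification is
$$W=\{-3\}\times[-3,3],\qquad U=(\tfrac32,0)+\tfrac14\mathcal B,\qquad \Omega=\big([-5,2k+5]\times[-\tfrac52,\tfrac52]\big)\setminus\Delta .$$
Note that $U\subseteq\Delta$.

At level $\frac12$, the rectangle $N=[-5,2k+5]\times[-3,3]$ is forward invariant for every input, and solutions in it satisfy $|y(t)|\le\frac52$ for $t\ge1$. The controller therefore only has to avoid $\Delta$. Fix a bound $K>0$ for $|\dot h_\pm|$ that is valid whenever $|y|\le3$, $|u|\le1$ and $|d|\le\frac12$.

For $\eta\ge0$, define the segments
$$
\begin{aligned}
\Gamma_0^\sigma&=\{h_{-\sigma}=0,\ 0\le\sigma y\le1+\eta\},\\
\Gamma_j^\sigma&=\{h_\sigma=2j,\ |y|\le1+\eta\}\qquad(1\le j<k),\\
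\Gamma_k^\sigma&=\{h_\sigma=2k,\ -3\le\sigma y\le1+\eta\}.
\end{aligned}
$$
They outline a chain of squares along the $s$-axis, the first of which is $\Delta$. For $j\ge1$, the segments $\Gamma_j^+$ and $\Gamma_j^-$ cross at $(2j,0)$. The next lemma says that the input $u=\sigma$ turns $\Gamma_j^\sigma$ into a one-way wall. It is proved in Appendix A.

**Lemma 7.** *There exist $\eta\in(0,\frac12)$ and $\gamma>0$ such that, for both signs $\sigma$:*

1. *$\nabla h_\sigma\cdot(f+\sigma g)\ge\gamma$ on $\Gamma_j^\sigma$ for $1\le j\le k$;*
2. *$g=0$ and $\nabla h_{-\sigma}\cdot f\le-\gamma$ on $\Gamma_0^\sigma$.*

We fix this $\eta$ from now on.

### 3.2 The controller

The controller consists of $k$ bistable latches. Latch $j$ selects which of the two walls through $(2j,0)$ is defended:
$$
\begin{aligned}
\kappa(x,z)&=\sum_{j=1}^k\rho\big(2-2|s-2j|\big)\operatorname{sat}(z_j),\\
\dot z_j&=2\operatorname{sat}(z_j)-z_j+\lambda\sum_{\sigma=\pm1}\rho(2j-h_{-\sigma})(2\sigma-z_j)+e_j,\qquad z_j(0)=1 .
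\end{aligned}\tag{4}
$$
At most one term of $\kappa$ is nonzero, so $|\kappa|\le1$. The controller itself has $e_j=0$. We allow these perturbations so that Theorem 4 can be applied to the closed loop.

The following proposition is stated in a form that will also serve in Section 4. Its proof is in Appendix A.

**Proposition 8.** *There exist $\delta_0\in(0,\frac12]$ and $\lambda>0$ with the following property. Let $x(t)$, $t\ge0$, be a Lipschitz curve in $\{|y|\le3\}$ with $|\dot h_\pm|\le K$. Let $z$ solve (4) with measurable $|e_j|\le\frac12$. Assume that:*

1. *at $t=0$, either $h_+,h_-\le0$ or $h_+,h_-\ge2k$;*
2. *at almost every time with $s\in[-4,2k+4]$, the curve satisfies (3) with $u=\kappa(x,z)$ and $|d|\le\delta_0$.*

*Then $z(t)\in[-3,3]^k$ and $x(t)\notin\Delta$ for all $t\ge0$.*

A continuous latch can be caught between its two settled values. The proof shows that, behind the obstacle, some relevant latch is always settled. In particular, when $x=(b_k,0)$, the controller state lies outside $(-1,1)^k$, in a set with the homotopy type of the sphere $S^{k-1}$. We next show that cohomology of at least this degree is unavoidable.

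### 3.3 The obstruction

Consider a controller of finite order $m$ that is safe at a level $\delta'>0$. Let $Z$ be the set of closed-loop states reachable from $((-3,2),z_0)$ at that level. For closed sets $Q'\subseteq Q$ of plant states, put
$$Z_Q=Z\cap(Q\times\mathbb R^m),\qquad H^r(Q,Q')=\bar H^r(Z_Q,Z_{Q'}),\qquad H^r(Q)=\bar H^r(Z_Q).$$
We use the following slices and points:
$$I(s)=\{s\}\times[-2,2],\qquad o(s)=\{(s,0)\},\qquad p^\sigma(s)=\{(s,2\sigma)\}.$$
The set $Z_{p^+(-3)}$ is nonempty. By (2), there is thus a largest $q\ge0$ such that
$$H^q(p^+(-3))\oplus H^q(p^-(-3))\ne0.\tag{5}$$

**Proposition 9.** *Let $k\ge3$ and let $q$ be as in (5). Then*
$$H^{q+k-1}(I(b_k))\cong H^{q+k-1}(o(b_k))\ne0.$$
*This remains true for any plant, on the plane or on a cylinder, that agrees with (3) on $[-3,b_k]\times[-2,2]$, provided that $(-3,2)\in W$ and $(\frac32,0)\in U$.*

The proof is in Appendix B.

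**Proof of Theorem 6.** Regard (3)–(4) as a system on $\mathbb R^{2+k}$ with disturbance $(d,e)$ of level $\delta_0$. Its solutions from $W\times\{z_0\}$ exist for all time, since $x$ stays in $N$ and (4) has linear growth in $z$. On $W$ we have $h_\pm\le0$. By Proposition 8, the system satisfies the specification
$$\big(W\times\{z_0\},\ U\times\mathbb R^k,\ \Omega\times[-3,3]^k\big).$$
Hence (4) enforces $(W,U,\Omega)$ at level $\delta=\delta_0/2$, and Theorem 4 provides a CLBF of order $k$ and level $\delta$. This proves the first statement.

Now suppose that a controller of finite order $m$ is safe at a positive level. The set $Z_{o(b_k)}$ is homeomorphic to a subset of $\mathbb R^m$. Proposition 9 and (2) give $m>q+k-1$, so $m\ge k$. The assertion about CLBFs follows from Lemma 5. ∎

**Remark 10.** The lower bound uses only one initial state, so $z_0$ may depend on $x(0)$. Controller states need not be bounded, so one of them may be a clock. The proof needs only piecewise constant disturbances and sign conditions that hold for all inputs. It therefore also applies if $\kappa$ and $\nu$ depend on the current value of $d$.

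**Remark 11.** Condition 3 of Definition 3 is automatic where $\nabla_zV\ne0$. It thus constrains only the covectors $\nabla_xV$ at points where $\nabla_zV=0$, which makes $V$ a generating family in the sense of symplectic geometry. This observation guided the construction. Lemma 16 below is a dynamical counterpart of the non-characteristic deformation lemma of [9]. The shift of degree in Appendix B is modeled on the behavior of constructible sheaves at crossings and cusps of Legendrian fronts [22]. No result from these theories is needed in the proofs. The metastability of a continuous latch is classical [3, 13].

## 4 A Specification That Requires Infinite Order

Proposition 9 says that crossing the chain of squares raises the top degree of cohomology. We now close the chain into a ring.

**Theorem 12.** *There exist smooth $f,g$ on $\mathbb R^2$, a specification $(W,U,\Omega)$ with $W$ a segment, and $\delta>0$ such that the following hold.*

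1. *A controller with state space $\mathbb R\times\ell^\infty$ enforces the specification at level $\delta$.*
2. *No controller of finite order is safe at any positive level, and there is no CLBF of any finite order, even at level zero.*

**Proof.** *The plant.* Take $k=3$ in (3), delete $\xi$, and replace each $\theta_l$ by the sum of its translates by multiples of $14$. This gives a smooth plant on the cylinder $(\mathbb R/14\mathbb Z)\times\mathbb R$ that agrees with (3) for $s\in[-4,10]$. Keep $W$ and $U$, and let $\Omega=\{|y|\le\frac52\}\setminus\Delta$. At level $\frac12$, the compact set $N=\{|y|\le3\}$ is forward invariant for every input, and solutions in it satisfy $|y(t)|\le\frac52$ for $t\ge1$. We first prove the claims about controllers on the cylinder.

*A controller of infinite order.* Lift $s(t)$ to $\mathbb R$ with $s(0)=-3$. The controller can compute this lift as follows. Choose a Lipschitz $14$-periodic function $\psi$ with $\psi(r)=r$ for $|r|\le1$, and introduce the state
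$$\dot w=(K+1)\psi(s-w),\qquad w(0)=-3 .$$
Since $|\dot s|\le K$, we have $|s-w|\le1$ at all times. Thus $\hat s=w+\psi(s-w)$ equals the lifted $s$, although both formulas use $s$ only modulo $14$.

For each $i\in\mathbb Z$, let $z^i\in\mathbb R^3$ obey (4) with $e=0$, driven by $x^i=(\hat s-14i,y)$. Set
$$u=\sum_{i\in\mathbb Z}\kappa(x^i,z^i).$$
At most one term is nonzero. Because $\rho$ is bounded and Lipschitz, these formulas define a controller on $\mathbb R\times\ell^\infty$ that is Lipschitz on bounded sets and has linear growth. Closed-loop solutions from $W$ at level $\delta_0$ therefore exist for all time.

Initially, $h_\pm(x^i)\le0$ for $i\ge0$, and $h_\pm(x^i)\ge8$ for $i<0$. When $s-14i\in[-4,10]$, the input equals $\kappa(x^i,z^i)$. Proposition 8 thus applies to every $x^i$, and the lifted solution avoids every translate of $\Delta$. The controller enforces the specification at level $\delta_0$.

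*No controller of finite order.* Suppose that one is safe at a positive level, and define $q$ by (5). Proposition 9 gives $H^{q+2}(I(b_3))\ne0$.

On the rectangle $[b_3,11]\times[-2,2]$, the $s$-component of $f+gu$ vanishes. On its sides $y=\pm2$, the $y$-component is $-\theta_5(s)y$, which does not point outward. By Lemma 16 in Appendix B, the part of $Z$ over this rectangle deformation retracts onto the part over either end.

On the cylinder we have $I(11)=I(-3)$. On this slice $f=g=0$, so Lemma 16 also retracts $Z_{I(-3)}$ onto $Z_{p^+(-3)}$. Consequently,
$$H^{q+2}(p^+(-3))\cong H^{q+2}(I(11))\cong H^{q+2}(I(b_3))\ne0 .$$
This contradicts the maximality of $q$.

*Transfer to the plane.* The map
$$\Psi(s,y)=(5+y)\big(\cos\tfrac{\pi s}7,\ \sin\tfrac{\pi s}7\big)$$
is a diffeomorphism from $\{|y|<4\}$ onto an annulus, and it takes $W$ to a segment. Transport the plant, the specification and the controller by $\Psi$. Extend the plant and the controller to the plane by a smooth cutoff that equals one near $\Psi(N)$.

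Let $C\ge1$ bound the norms of $D\Psi$ and its inverse near $N$. Planar disturbances of level $\delta=\delta_0/C$ correspond to cylinder disturbances of level $\delta_0$, which proves the first statement. A planar controller that is safe at level $\delta'>0$ pulls back to one of the same order that is safe at level $\min\{\delta'/C,\frac12\}$. Together with Lemma 5, this proves the second statement. ∎

Up to time $T$, the state makes $O(1+T)$ turns, and only the latches of those turns affect the input. A controller of order $O(1+T)$ therefore works on $[0,T]$. Infinite order is forced by the unbounded time horizon of the specification.

## 5 Polynomial Plants, Scalar Plants, and Switching Controllers

The plant (3) vanishes identically on several sets. The conclusions about controller order survive when this structure is perturbed. Below, $N$ denotes the compact invariant subset of the plane from the relevant construction.

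**Corollary 13.** *Take the data constructed for Theorem 6, or those for Theorem 12 with the required order written as $k=\infty$. Let $0<\varepsilon<\delta/2$. Suppose that $\hat f,\hat g$ are locally Lipschitz and satisfy $|\hat f-f|+|\hat g-g|\le\varepsilon$ on a neighborhood of $N$. Then, at every level $\delta'\in(\varepsilon,\delta-\varepsilon]$, the least order of a controller that enforces the specification for $(\hat f,\hat g)$ is $k$. In particular, $\hat f$ and $\hat g$ can be polynomial.*

**Proof.** While it is near $N$, a closed-loop solution for $(\hat f,\hat g)$ at level $\delta'$ is a solution for $(f,g)$ at level $\delta$. It therefore stays in $N$, and the original controller enforces the specification.

Conversely, under any controller, solutions for $(f,g)$ from $W$ at level $\delta'-\varepsilon$ stay in $N$ and are solutions for $(\hat f,\hat g)$ at level $\delta'$. A controller that is safe for the new plant is thus safe for the original plant at a positive level, so its order is at least $k$. The last assertion follows from the Weierstrass approximation theorem. ∎

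For connected initial sets, the plane is the smallest state space in which such examples exist.

**Proposition 14.** *Let $n=1$ and let $W$ be an interval. If a controller of any order enforces $(W,U,\Omega)$ at level $\delta>0$, then for each $\delta'\in[0,\delta)$ a smooth static feedback enforces it at level $\delta'$.*

**Proof.** Let $R$ and $R_T$ be the sets of values of $x(t)$ along closed-loop solutions for $t\ge0$ and $t\ge T$, respectively. Both are intervals, as one sees by interpolating initial states and disturbances. Write $\overline{R_T}=[\alpha,\beta]\subseteq\Omega$. Continuing a solution after time $T$ with $d=\delta$ and with $d=-\delta$ shows that $\alpha<\beta$.

Let $[\alpha_0,\beta_0]$ be the convex hull of $W\cup[\alpha,\beta]$. It lies in $R\cup\{\alpha,\beta\}$, so it avoids $U$.

We claim that $f-|g|\le-\delta$ on $[\beta,\beta_0]$. Suppose that this fails at $x^*$. Then $d=\delta$ makes $\dot x$ uniformly positive near $x^*$, for every input. Some solution enters this neighborhood, because $x^*\in\overline R$. Continued with $d=\delta$, it eventually stays strictly above $x^*\ge\beta$, a contradiction. Likewise, $f+|g|\ge\delta$ on $[\alpha_0,\alpha]$.

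A partition of unity now gives a smooth $\kappa$ with values in $[-1,1]$ such that $f+g\kappa<-\delta'$ on $[\beta,\beta_0]$ and $f+g\kappa>\delta'$ on $[\alpha_0,\alpha]$. Both $[\alpha_0,\beta_0]$ and $[\alpha,\beta]$ are then forward invariant, and the second is reached from the first in bounded time. ∎

Hysteresis is a standard way to avoid an obstacle robustly [20]. In our examples it replaces all the controller states.

**Proposition 15.** *For the plants constructed in Theorems 6 and 12, let $u=\sigma(t)\in\{-1,1\}$, where $\sigma(0)y(0)\ge0$ and $\sigma$ changes sign whenever $\sigma y$ reaches $-\frac12$. Then the specification holds at level $\delta$.*

**Proof.** Switching times do not accumulate, and $\sigma y\ge-\frac12$ at all times. We show that the condition
$$\min\{h_+,h_-\}\le0\quad\text{or}\quad h_\sigma\ge2$$
is preserved. It holds initially and excludes $\Delta$. A switch increases $h_\sigma$ by one, so only the boundary cases between switches need attention. We use Lemma 7 and the choice $\delta_0\le\gamma/2$ made in Appendix A.

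Suppose that $h_\sigma=2$. If $\sigma y\le1+\eta$, then $h_\sigma$ is increasing. Otherwise $h_{-\sigma}<0$.

Suppose that $\min\{h_+,h_-\}=0$. If $|y|\le1+\eta$, this minimum is decreasing. Otherwise $\sigma$ is the sign of $y$, and $h_\sigma=2|y|>2$.

On the ring, the same argument applies to each translate $x^i$. ∎

## 6 Conclusions

Dynamic extension does not remove the feedback hypothesis from the converse control Lyapunov-barrier theorem of [14]. For smooth planar plants with one input, a certificate can require any prescribed number $k\ge3$ of additional variables. A specification can also be met robustly by a locally Lipschitz controller of infinite order without having a smooth CLBF in any finite dimension.

It remains open how to recognize the problems for which finite order suffices. For the ring of Section 4, we also do not know whether linear growth of the order with the time horizon is necessary.

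## References

[1] Z. Artstein. Stabilization with relaxed controls. *Nonlinear Analysis*, 7:1163–1173, 1983.

[2] N. N. Barabanova and A. I. Subbotin. On continuous evasion strategies in game problems on the encounter of motions. *J. Appl. Math. Mech.*, 34, 1970.

[3] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 138:67–100, 1995.

[4] F. Cano, T. A. Henzinger, and K. Kueffner. Shielding for higher-order safety. arXiv:2608.03662, 2026.

[5] B. Christopherson and F. Jafari. A refinement in Čech cohomology of Coron's necessary condition. arXiv:2602.17845, 2026.

[6] J.-M. Coron. A necessary condition for feedback stabilization. *Systems Control Lett.*, 14:227–232, 1990.

[7] J.-M. Coron and L. Praly. Adding an integrator for the stabilization problem. *Systems Control Lett.*, 17:89–104, 1991.

[8] M. de Sa and A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422, 2026.

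[9] M. Kashiwara and P. Schapira. *Sheaves on Manifolds*. Springer, 1990.

[10] M. D. Kvalheim and D. E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215, 2021.

[11] J. Liu. Converse barrier functions via Lyapunov functions. *IEEE Trans. Automat. Control*, 67:497–503, 2022.

[12] M. Maghenem and M. Ghanbarpour. A converse robust-safety theorem for differential inclusions. arXiv:2208.11364, 2022.

[13] L. R. Marino. General theory of metastable operation. *IEEE Trans. Comput.*, C-30:107–115, 1981.

[14] Y. Meng, Y. Li, M. Fitzsimmons, and J. Liu. Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications. *Automatica*, 144:110478, 2022. Numbering follows arXiv:2009.04432.

[15] Y. Meng and J. Liu. Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation. arXiv:2604.00941, 2026.

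[16] P. Mestres and J. Cortés. Converse theorems for certificates of safety and stability. arXiv:2406.14823, 2024.

[17] V. Natarajan and G. Weiss. Minimal order controllers for output regulation of nonlinear systems. arXiv:1901.01389, 2019.

[18] T. Quartz, M. Fitzsimmons, and J. Liu. A converse control Lyapunov theorem for joint safety and stability. arXiv:2509.12182, 2025.

[19] S. Ratschan. Converse theorems for safety and barrier certificates. arXiv:1701.03948, 2017.

[20] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel. Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points. *Proc. American Control Conference*, 2006.

[21] A. Shakouri, M. Heidema, and H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[22] V. Shende, D. Treumann, and E. Zaslow. Legendrian knots and constructible sheaves. *Invent. Math.*, 207:1031–1133, 2017.

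[23] E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[24] E. H. Spanier. Tautness for Alexander–Spanier cohomology. *Pacific J. Math.*, 75:561–563, 1978.

[25] X. Zeng, N. Ozay, and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.

## A Proofs of Lemma 7 and Proposition 8

**Proof of Lemma 7.** On $\Gamma_0^\sigma$ we have $s<\frac32$ whenever $\eta<\frac12$, so $g=0$ there. For the inequalities, by compactness and continuity it suffices to prove the strict signs when $\eta=0$. Put $r=\sigma y$.

On $\Gamma_0^\sigma$ we have $s=r\in[0,1]$, and
$$\nabla h_{-\sigma}\cdot f=-c(y)\big[\theta_1(s)+r\theta_3(s)\big]<0 .$$

On $\Gamma_j^\sigma$ with $j\ge1$, we have $s=2j-r\in[1,2k+3]$, and
$$\nabla h_\sigma\cdot(f+\sigma g)=c(y)\big[\theta_2r^2+r\theta_3-r\theta_4+\theta_6\big]-r\theta_5-\sigma\zeta(y).$$
If $r>0$, then $\theta_4=\theta_5=0$. If $r<0$, then $\theta_3=0$. Also $-\sigma\zeta(y)\ge0$, since $r\le1$. Every term is therefore nonnegative. The table names a function whose term is positive in each case.

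| Range | Function |
|---|---|
| $r=1$ | $\theta_3$ if $j=1$, and $\theta_2$ otherwise |
| $0<r<1$ | $\theta_3$ |
| $r=0$ | $\theta_6$ |
| $-1<r<0$ | $\theta_4$ |
| $r=-1$, $j<k$ | $\theta_2$ |
| $-3\le r\le-1$, $j=k$ | $\theta_5$ |

This covers all points of the segments. ∎

**Proof of Proposition 8.** Set $\delta_0=\min\{\gamma/2,1/2\}$ and $\tau=\eta/K$. Choose $\lambda$ with $\lambda\eta-\frac32\ge4/\tau$.

*Step 1: the latches.* At $\sigma z_j=3$, equation (4) gives $\sigma\dot z_j\le-\frac12$. Hence $|z_j|\le3$ at all times. If $h_\sigma\ge2j$, then the summand of (4) with index $-\sigma$ vanishes. Therefore
$$h_\sigma\ge2j\ \text{ and }\ \sigma z_j=1\quad\Longrightarrow\quad\sigma\dot z_j\ge\tfrac12 .\tag{A.1}$$
We also claim that, at every time $t$,
$$h_\sigma\ge2j+2\eta\ \text{ and }\ h_{-\sigma}\le2j-2\eta\quad\Longrightarrow\quad\sigma z_j\ge1 .\tag{A.2}$$

By the speed bound, the hypothesis of (A.2) gives $h_\sigma\ge2j+\eta$ and $h_{-\sigma}\le2j-\eta$ throughout $[\max\{0,t-\tau\},t]$. Assumption 1 excludes these inequalities at time zero, so $t>\tau$. On this time interval, whenever $\sigma z_j\in[-3,1]$, we have
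$$\sigma\dot z_j\ge-1+\lambda\eta-\tfrac12\ge4/\tau .$$
Thus $\sigma z_j$ reaches $1$ by time $t$ and cannot fall below $1$ again within the interval. This proves (A.2).

*Step 2: an invariant condition.* Call a pair $(j,\sigma)$, with $1\le j\le k$, *active* if $h_\sigma\ge2j$ and $\sigma z_j\ge1$. Consider the condition
$$\min\{h_+,h_-\}\le0\quad\text{or}\quad\text{some pair is active}.\tag{A.3}$$
It implies $x\notin\Delta$. It holds initially, by assumption 1 and $z_k(0)=1$. Since it is a closed condition, it suffices to show that whenever it holds, it continues to hold for a short time.

By (A.1) and continuity, an active pair with $h_\sigma>2j$ remains active for a short time. The same is true of an active pair with $x\in\Gamma_j^\sigma$. Indeed, on that segment $g\ne0$ only where $|s-2j|<\frac12$, and there $\kappa=\operatorname{sat}(z_j)=\sigma$. Since $\sqrt2\,\delta_0<\gamma$, Lemma 7 and continuity give $\dot h_\sigma>0$ for almost all nearby times.

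Suppose now that $(j,\sigma)$ is active, $h_\sigma=2j$, and $x\notin\Gamma_j^\sigma$. Since $|y|\le3$, there are two possibilities.

- If $\sigma y>1+\eta$, then $h_{-\sigma}<2(j-1)-2\eta$. For $j=1$, this gives $h_{-\sigma}<0$. For $j>1$, the pair $(j-1,\sigma)$ is active by (A.2), with $h_\sigma>2(j-1)$.
- If $\sigma y<-1-\eta$ and $j<k$, then $h_{-\sigma}>2(j+1)+2\eta$. The pair $(j+1,-\sigma)$ is active by (A.2), again with a strict inequality in $x$.

In both cases (A.3) persists.

Finally, suppose that $\min\{h_+,h_-\}\le0$. A strict inequality persists by continuity. Otherwise $h_{-\sigma}=0$ and $\sigma y\ge0$ for some $\sigma$. If $\sigma y\le1+\eta$, then $x\in\Gamma_0^\sigma$ and $h_{-\sigma}$ decreases by Lemma 7. If $\sigma y>1+\eta$, then $h_\sigma>2+2\eta$, and $(1,\sigma)$ is active by (A.2). So (A.3) persists in every case. ∎

## B Proof of Proposition 9

We keep the notation of Section 3.3. Disturbances can be concatenated, so every closed-loop solution of level $\delta'$ that starts in $Z$ exists for all time and remains in $Z$. Safety gives
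$$Z_{o(a_1)}=\emptyset.\tag{B.1}$$

**Lemma 16.** *Let $Q$ be a compact axis-parallel rectangle, possibly a segment. Let $\mathbf e$ be a unit vector parallel to an axis, and let $F$ be the face of $Q$ on which $\mathbf e\cdot x$ is maximal. Suppose that, for every input value $u$:*

1. *$\mathbf e\cdot(f+gu)\ge0$ on $Q$;*
2. *the other component of $f+gu$ is nonpositive where the other coordinate is maximal on $Q$, and nonnegative where it is minimal.*

*Then $Z_F$ is a strong deformation retract of $Z_Q$.*

**Proof.** Apply the constant disturbance $d=\delta'\mathbf e$. The closed loop defines a continuous semiflow $\phi$ on $Z$. At every point of $Q\setminus F$, the plant velocity lies in the tangent cone of $Q$. By Nagumo's theorem and uniqueness of solutions, a solution from $\chi\in Z_Q$ stays over $Q$ until it reaches $F$.

Meanwhile $\mathbf e\cdot\dot x\ge\delta'$. The hitting time $\tau(\chi)$ is therefore finite, and it is continuous because the crossing is transversal. The map $(t,\chi)\mapsto\phi(t\tau(\chi),\chi)$, for $0\le t\le1$, is the required deformation. ∎

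We write $Q\searrow F$ in this situation. Let $I^\sigma(s)=\{(s,y):0\le\sigma y\le2\}$ denote a half-slice. Inspection of (3) gives four families of retractions.

**(R1)** On $[-3,b_k]\times\{2\sigma\}$ we have $f=g=0$. Every subsegment therefore retracts onto either endpoint. In particular, $H^r(p^\sigma(s))\cong H^r(p^\sigma(-3))$ for $-3\le s\le b_k$.

**(R2)** On $S_j=[a_j,b_j]\times[-2,2]$, the $s$-component of $f+gu$ vanishes, and $f=g=0$ on the sides $y=\pm2$. Hence $S_j\searrow I(a_j)$ and $S_j\searrow I(b_j)$.

**(R3)** On $I(a_j)$ and $I(b_j)$, we have $g=0$, and $f$ is parallel to the $y$-axis. Moreover, $yf_2\ge0$ on the first slice and $yf_2\le0$ on the second. Hence $I^\sigma(a_j)\searrow p^\sigma(a_j)$ and $I^\sigma(b_j)\searrow o(b_j)$.

**(R4)** For $j<k$, let
$$P_j^\sigma=\{b_j\le s\le a_{j+1},\ 0\le\sigma y\le2\},\qquad J_j=[b_j,a_{j+1}]\times\{0\}.$$
On $P_j^\sigma$ we have $g=0$ and $f_1\ge0$, and $f=0$ on the sides $y=0$ and $y=2\sigma$. Hence $P_j^\sigma\searrow I^\sigma(a_{j+1})$, and $J_j$ retracts onto either endpoint.

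By the five lemma, an inclusion of pairs induces isomorphisms in relative cohomology if it does so on both members. We use this repeatedly. Define
$$M^r(j,\sigma)=H^r\big(I(b_j),p^{-\sigma}(b_j)\big).$$

*Step 1: passing a crossing.* Using (R1) and (R2), then (R3), and then excision, we obtain
$$
\begin{aligned}
M^r(j,\sigma)&\cong H^r\big(S_j,[a_j,b_j]\times\{-2\sigma\}\big)\cong H^r\big(I(a_j),p^{-\sigma}(a_j)\big)\\
&\cong H^r\big(I(a_j),I^{-\sigma}(a_j)\big)\cong H^r\big(I^\sigma(a_j),o(a_j)\big).
\end{aligned}\tag{B.2}
$$
For $j=1$, combining this with (B.1), (R3) and (R1) gives
$$M^r(1,\sigma)\cong H^r(I^\sigma(a_1))\cong H^r(p^\sigma(-3)).\tag{B.3}$$

*Step 2: passing to the next crossing.* Fix $j<k$ and write $P=P_j^\sigma$. By (B.2), (R4) and (R3),
$$M^{r+1}(j+1,\sigma)\cong H^{r+1}(P,J_j)\cong H^{r+1}(P,o(b_j))\cong H^{r+1}(P,I^\sigma(b_j)).$$

We also have $P\searrow I^\sigma(a_{j+1})\searrow p^\sigma(a_{j+1})$. By (R1), the side of $P$ that joins $p^\sigma(a_{j+1})$ to $p^\sigma(b_j)$ retracts onto either endpoint. It follows that $H^*(P,p^\sigma(b_j))=0$. The exact sequence of the triple $(P,I^\sigma(b_j),p^\sigma(b_j))$ then yields
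$$H^{r+1}(P,I^\sigma(b_j))\cong H^r\big(I^\sigma(b_j),p^\sigma(b_j)\big).$$

Finally, excision and (R3) give
$$H^*(I(b_j),I^\sigma(b_j))\cong H^*(I^{-\sigma}(b_j),o(b_j))=0.$$
Thus $H^r(I^\sigma(b_j),p^\sigma(b_j))\cong H^r(I(b_j),p^\sigma(b_j))$, and we conclude that
$$M^{r+1}(j+1,\sigma)\cong M^r(j,-\sigma).\tag{B.4}$$

*Step 3: the top degree.* By (5), (B.3) and (B.4), we have $M^{q+k-1}(k,\sigma)\ne0$ for some $\sigma$. Consider the exact sequence
$$H^{q+k-2}(p^{-\sigma}(b_k))\longrightarrow M^{q+k-1}(k,\sigma)\longrightarrow H^{q+k-1}(I(b_k)).$$
Since $k\ge3$, we have $q+k-2>q$. The first group therefore vanishes, by (R1) and the maximality of $q$. The second map is then injective, so $H^{q+k-1}(I(b_k))\ne0$.

By (R3), both halves of $Z_{I(b_k)}$ strongly deformation retract onto their intersection $Z_{o(b_k)}$. Hence $H^{q+k-1}(I(b_k))\cong H^{q+k-1}(o(b_k))$.

Only the values of $f$ and $g$ on $[-3,b_k]\times[-2,2]$ were used, which proves the last assertion of the proposition. ∎
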